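\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{Admissible point predictions force a posterior predictive distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A posterior predictive distribution yields admissible point predictions. This note proves a converse. In a broad class of smooth models, a predictive distribution that responds to the data, and whose point predictions are admissible under all convex losses, must be the posterior predictive distribution of a single prior. For smooth predictive distributions one loss is enough: it is explicit, does not depend on the model, and is within a factor $1+\varepsilon$ of squared error. When the likelihood is an entire function of finite order, analytic losses of the prediction error suffice, apart from one exceptional family, a polynomial in the data plus independent noise.
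\end{abstract}

\section{Introduction and Motivation}
Since [Wald], the main frequentist argument for Bayesian methods has been the link between Bayes rules and admissibility. [Gopalan] applied this link to losses that involve only observable quantities, showing that point predictions computed from a posterior predictive distribution are admissible; see also [Blanke and Bosq]. That result leaves open whether a posterior predictive distribution is needed. Suppose a forecaster publishes some other predictive distribution, and each user computes a point prediction from it under their own loss. Can all of these predictions be admissible?

Complete class theorems, from [Sacks], [Brown] and [Berger and Srinivasan] to [Duanmu, Roy and Schrittesser], do not answer this question. They treat one loss at a time, and the prior they produce may change with the loss, a difficulty stressed in a minimax setting by [Ritov et al.]. They also say nothing about the distribution from which a point prediction was computed. The gap is real: Section 4 gives predictive distributions that are Bayes for every loss in a large class and yet come from no single prior.

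The results below close this gap for continuous data. Theorem 1 constructs one convex loss $L_*$ under which admissibility of the point prediction makes a smooth predictive distribution Bayesian, wherever that prediction varies with the data. Theorem 2 removes the smoothness assumption on the predictive distribution by allowing more losses. For a compact parameter space it is an exact characterization: among predictive distributions that respond to the data, those with admissible point predictions are precisely the posterior predictive distributions of proper priors. Theorem 3 uses only familiar losses, built from squared error and exponentials, and finds the only form that an exception can take. Observed and predicted data may be dependent.

The closest earlier work is of two kinds. [Eaton] judges a formal posterior by the admissibility of the rules it generates. The criterion used here is his, but he starts from a prior, whereas here the prior is the conclusion. On the other side, Bayes' rule is known to be forced when the whole distribution is put at stake, through bets on all events [Freedman and Purves; Heath and Sudderth] or through Kullback--Leibler loss in the normal model [Brown, George and Xu]. A scalar point prediction, by contrast, reveals only one functional of the distribution [Gneiting]. The new observation is that the way this functional moves with the data can reveal the rest.

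\section{Definitions and Assumptions}
Write $X=Y_{obs}$, with values in an open set $\X\subseteq\R^M$, and $Y=Y_{pred}\in\R^N$. The parameter space $\Theta$ is a locally compact separable metric space. The pair $(X,Y)$ has density $f(x,y|\theta)$ with respect to Lebesgue measure in $x$ and a $\sigma$-finite measure $\nu$ in $y$. It is assumed that $p(x|\theta)=\int f\,d\nu>0$ and that $E_\theta|Y|^2$ is locally bounded in $\theta$. All functions are Borel, $\|\cdot\|$ is the supremum norm, and $C$ is a constant that may change from line to line.

\paragraph{Definition 1:} A \textit{prediction rule} $\delta:\X\to\R^N$ has risk $R(\theta,\delta)=E_\theta L(\delta(X),Y)$. It is \textit{admissible} if no rule has risk at most as large for all $\theta$ and smaller for some $\theta$. A \textit{prior} is a nonzero measure $\pi$ with $\int p(x|\theta)\,d\pi<\infty$ for all $x$; it is \textit{proper} if it is finite. Its \textit{posterior predictive distribution} is
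\[
P^\pi_x(dy)=\frac{\int f(x,y|\theta)\,\pi(d\theta)}{\int p(x|\theta)\,\pi(d\theta)}\,\nu(dy).
\]
Constant rules have finite risk for all losses used below, so an admissible rule has finite risk at some $\theta$.

\paragraph{Definition 2:} A \textit{predictive distribution} $Q$ is any probability kernel $Q_x(dy)$ whose second moment is locally bounded in $x$. Write $Q_x\varphi=\int\varphi\,dQ_x$, and $m(x)$ for the mean. Its \textit{point prediction} $\delta_{Q,L}(x)$ is the minimizer of $a\mapsto Q_xL(a,\cdot)$. A rule or a predictive distribution is \textit{active} at $x$ if there is no neighborhood of $x$ on which it is almost everywhere constant. It is \textit{responsive} if it is active at every point.

\paragraph{Definition 3:} A \textit{smooth system} $(\mu,\eta)$ consists of a $C^1$ map $\eta:\X\to\R^N$ and positive linear functionals $\mu_x$ on the bounded functions of $y$. It is required that $\mu_x1>0$, that each map $x\mapsto\mu_x\varphi$ is $C^1$, and that $|\nabla_x\,\mu_x\varphi|\le C_K\|\varphi\|$ on each compact $K\subset\X$. A predictive distribution is \textit{smooth} if $(Q,m)$ is a smooth system. General systems are needed only for limits in which prior mass escapes to infinity.

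\paragraph{Definition 4:} A loss $L\ge0$ is \textit{nearly quadratic} if $L(0,y)\le C(1+|y|^2)$, the function $L(a,y)-|a|^2$ is convex and differentiable in $a$, and
\[
b(a,y)=y+\tfrac12\nabla_aL(a,y)
\]
is bounded at $a=0$ and Lipschitz in $a$, both uniformly in $y$. A system \textit{supports} $\delta$ under $L$ if
\begin{equation}\label{support}
\mu_x\,b(\delta(x),\cdot)=\eta(x)\qquad\text{for almost every }x.
\end{equation}
The point prediction $\delta_{Q,L}(x)$ is the unique solution of $Q_xb(a,\cdot)=m(x)$. Strong convexity gives $|\delta_{Q,L}(x)-a|\le|m(x)-Q_xb(a,\cdot)|$ for every $a$. Hence $\delta_{Q,L}$ is locally bounded, and it is continuous when $Q$ is smooth.

\paragraph{Definition 5:} Fix $\varepsilon>0$. Choose distinct reals $r_n$ and bounded open rational boxes $J_n\subset\R^N$ so that $\{r_n:J_n=J\}$ is dense in $\R$ for every such box $J$. For instance, pair the $j$th box with all points of $\mathbb{Q}+j\sqrt2$. With $c_n=\varepsilon2^{-n}/(1+|r_n|)$ for $n\ge1$, put
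\[
\Pi(a,y)=\sum_{n}\sum_{i=1}^N c_n\,1\{y\in J_n\}\,(a_i-r_n)^2\,1\{(a_i-r_n)(y_i-r_n)<0\}.
\]
For a bounded real function $\varphi$, and $e_i$ the coordinate vectors, define
\[
L_\varphi(a,y)=|a-y-\varphi(y)e_1|^2+\Pi(a,y),\qquad L_*=L_0 .
\]
These losses are nearly quadratic. A term of $\Pi$ is present only when $r_n$ lies between $a_i$ and $y_i$, so
\[
|a-y|^2\le L_*(a,y)\le(1+\varepsilon)|a-y|^2 .
\]

\paragraph{Definition 6:} The model is \textit{regular} if the following hold.
\begin{itemize}
\item[(A1)] The map $x\mapsto(1+|y|)f(x,y|\theta)\in L^1(\nu)$ is twice differentiable, and its derivatives of orders $0,1,2$ are jointly continuous in $(x,\theta)$. For compact $K\subset\X$ put
\[
S_K(\theta)=\max_{x\in K}\Big(\sum_{|\alpha|\le2}\int|\partial_x^\alpha f|\,d\nu+\sum_{1\le|\alpha|\le2}\Big|\int y\,\partial_x^\alpha f\,d\nu\Big|\Big).
\]
\item[(A2)] For each $x$ and bounded $J$, $P_\theta(Y\in J\mid X=x)\to0$ as $\theta$ leaves every compact set.
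\item[(A3)] For each compact $K$ there is a bounded, compactly supported $v:\X\to\R^N$ with this property: for each $\lambda>0$ and $x\in\X$ there is $C$ such that, for all $\theta$,
\[
S_K(\theta)+\lambda E_\theta|v(X)|\le E_\theta[v(X)\cdot Y]+C\,p(x|\theta).
\]
\end{itemize}
If $\Theta$ is compact, only (A1) is needed: (A2) is vacuous and (A3) holds with $v=0$.

For noncompact examples, let $X$ and $Y$ be independent with location $\theta\in\R^N$ and with normal errors, or Student errors of finite variance. Conditions (A1) and (A2) are clear. A Student density $g$ satisfies $|\partial^\alpha g(z)|\le Cg(z)/(1+|z|)$ for $|\alpha|=1,2$, so (A3) holds with $v=0$. In the normal case take $v(x)=x1\{|x|\le r\}$ with $K\subset\{|x|<r\}$. As $|\theta|\to\infty$, $E_\theta[v(X)\cdot Y]\sim r|\theta|P_\theta(|X|\le r)$, while $S_K$ and $E_\theta|v|$ are $O(P_\theta(|X|\le r))$.

\paragraph{Definition 7:} The model is \textit{entire of order $\rho$} if $N=1$, $\X=\R^M$, $\Theta$ is compact, $\sup_\theta E_\theta e^{tY}<\infty$ for all $t>0$, and there is a continuous $w>0$ with the following property. For $\varphi(y)=y$ and for each $\varphi(y)=e^{ty}$ with $t\ge0$, the function $w(x)^{-1}\int\varphi f\,d\nu$ has a continuous extension to $\mathbb{C}^M\times\Theta$ that is entire in $x$ and bounded by $\exp(C_\varphi(1+|x|^\rho))$.

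Every Gaussian model whose mean and nonsingular covariance are continuous on a compact $\Theta$ is entire of order $2$. This includes linear and nonlinear regression with fixed design, kriging and autoregression.

\section{Theorems}
The first lemma is the main step. The point prediction under $L_*$ has a corner each time it crosses a level $r_n$, and the size of that corner records the predictive probability of $J_n$.

\paragraph{Lemma 1:} Let $Q$ be smooth, and let a smooth system $(\mu,\eta)$ support $\delta=\delta_{Q,L_\varphi}$ under $L_\varphi$. Let $P_x$ be finite measures such that $P_x(A)$ is continuous in $x$ for every $A$, and $\mu_x1_J=P_x(J)$ for bounded $J$. Then every open ball in $\X$ on which $\delta$ is not constant contains a point $x$ at which $P_x$ is a positive multiple of $Q_x$.

\paragraph{Proof:} By continuity, (\ref{support}) holds at every $x$. Choose a coordinate $i$ and an open segment $x(s)$ in the ball such that $a(s)=\delta_i(x(s))$ is not constant. Write $Q_s,\mu_s,P_s,\eta(s)$ for the values at $x(s)$. The $i$th component of $b(a,y)$ is $g(a_i,y)$, where
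\[
g(u,y)=u-\varphi(y)1\{i=1\}+\sum_nc_n1\{y\in J_n\}(u-r_n)1\{(u-r_n)(y_i-r_n)<0\}.
\]
Regard $g(u)=g(u,\cdot)$ as a bounded function of $y$. Since $\sum c_n<\infty$, it has one-sided derivatives $g'_\pm(u)\ge1$ in the supremum norm. These agree and are norm continuous at each point outside $\{r_n\}$, while
\begin{equation}\label{jump}
g'_+(r_n)-g'_-(r_n)=c_n\chi_n,\qquad\chi_n(y)=1\{y\in J_n\}\operatorname{sign}(r_n-y_i).
\end{equation}

From $\mu_sg(a(s))=\eta_i(s)$ it follows that, as $s'\to s$,
\begin{equation}\label{incr}
\mu_{s'}\big[g(a(s'))-g(a(s))\big]=\beta(s)(s'-s)+o(|s'-s|),\qquad\beta(s)=\eta_i'(s)-(\partial_s\mu_s)g(a(s)).
\end{equation}
The function $\beta$ is continuous, by the gradient bound in Definition 3. The same identity holds for the system $(Q,m)$, with a continuous function $\beta_Q$.

If $\beta_Q$ vanished identically, then so would $a'$, which is excluded. Reversing the segment if necessary, assume $\beta_Q>0$ on an open interval $I$. There $a$ has one-sided derivatives
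\[
a'_\pm(s)=\beta_Q(s)/Q_sg'_\pm(a(s))>0,
\]
so $a$ is strictly increasing on $I$. Equation (\ref{incr}) now gives $a'_\pm(s)\,\mu_sg'_\pm(a(s))=\beta(s)$. Consequently
\[
\frac{Q_sg'_+(a(s))}{Q_sg'_-(a(s))}=\frac{a'_-(s)}{a'_+(s)}=\frac{\mu_sg'_+(a(s))}{\mu_sg'_-(a(s))}.
\]
Subtracting $1$ and using (\ref{jump}) gives
\begin{equation}\label{corner}
\frac{Q_s\chi_n}{Q_sg'_-(r_n)}=\frac{\mu_s\chi_n}{\mu_sg'_-(r_n)}\qquad\text{whenever }s\in I\text{ and }a(s)=r_n .
\end{equation}

Only countably many hyperplanes $\{y_i=u\}$ are charged by some $Q_s+P_s$ with $s$ rational. By continuity, no other such hyperplane is charged for any $s$. So there is $s^*\in I$ such that $u=a(s^*)$ is not an $r_n$ and $\{y_i=u\}$ is null for both $Q_{s^*}$ and $P_{s^*}$.

Let $J$ be a rational box whose closure misses this hyperplane, and let $r_n\to u$ along indices with $J_n=J$. Eventually $\chi_n=\pm1_J$ with a fixed sign, and $a^{-1}(r_n)\to s^*$. The limit of (\ref{corner}) is
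\[
\frac{Q_{s^*}(J)}{Q_{s^*}g'(u)}=\frac{P_{s^*}(J)}{\mu_{s^*}g'(u)}.
\]
The denominators are positive and do not depend on $J$. These boxes determine a finite measure off the hyperplane, so $P_{s^*}$ is a positive multiple of $Q_{s^*}$. $\square$

\medskip
The next lemma is a complete class theorem, proved by the usual separation argument. Its purpose is to retain smoothness in $x$.

\paragraph{Lemma 2:} In a regular model, let $\delta$ be locally bounded and admissible under a nearly quadratic loss. Then some smooth system $(\mu,\eta)$ supports $\delta$. Moreover, there is a measure $\pi$, possibly zero, with $\int S_K\,d\pi<\infty$ for all compact $K$ and
\[
\mu_x1_J=\int\!\!\int_Jf(x,y|\theta)\,d\nu\,d\pi\qquad\text{for all $x$ and all bounded }J.
\]

\paragraph{Proof:} For bounded, compactly supported $h:\X\to\R^N$, put $D_h(\theta)=E_\theta[h(X)\cdot(b(\delta(X),Y)-Y)]$. Since $b$ is Lipschitz,
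\begin{equation}\label{risk}
R(\theta,\delta+h)\le R(\theta,\delta)+2D_h(\theta)+CE_\theta|h(X)|^2 .
\end{equation}
Take increasing compact sets $K_l$ whose interiors cover $\X$, and let $v_l$ be given by (A3). The function $b(\delta(x),y)$ is bounded on the support of $v_l$. Taking $\lambda$ large in (A3) therefore gives
\begin{equation}\label{bound}
S_{K_l}(\theta)+E_\theta|v_l|\le C_{l,x}\,p(x|\theta)-D_{v_l}(\theta).
\end{equation}
Fix $x_0\in\X$. Let $h_1,h_2,\dots$ list the $v_l$ and the functions $e_i1_B$, where $B$ ranges over closed rational boxes in $\X$.

Given $j$, choose $K_l$ containing the supports of $h_1,\dots,h_j$. Let $\omega>0$ be the right side of (\ref{bound}) with $x=x_0$. Suppose the origin is outside the closed convex hull of the vectors $(D_{h_1},\dots,D_{h_j},D_{v_l})(\theta)/\omega(\theta)$. Then some linear combination $h$ of $h_1,\dots,h_j,v_l$ has $D_h\le-\omega$. Also $E_\theta|h|^2\le C\omega$ by (\ref{bound}). By (\ref{risk}), $\delta+\gamma h$ dominates $\delta$ for small $\gamma>0$, a contradiction.

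So there are finitely supported measures under which $\omega$ has integral $1$ and $D_{h_1},\dots,D_{h_j},D_{v_l}$ have arbitrarily small integrals. Under them $C_{l,x_0}p(x_0|\theta)$ has integral near $1$. Rescaling gives $\pi_j$ with
\begin{equation}\label{approx}
\int p(x_0|\theta)\,d\pi_j=1,\qquad\Big|\int D_{h_i}\,d\pi_j\Big|\le\frac1j\quad(i\le j).
\end{equation}
Integrate (\ref{bound}) against $\pi_j$. The choice $x=x_0$ shows that $\sup_j\int S_K\,d\pi_j<\infty$ for each $K$. A choice of $K_l$ containing $x_0$ shows that $\liminf_j\int p(x|\theta)\,d\pi_j>0$ for each $x$.

Put $\mu^j_x\varphi=\iint\varphi f\,d\nu\,d\pi_j$ and $\eta^j(x)=\iint yf\,d\nu\,d\pi_j$. On compact sets, $\mu^j_x\varphi$ and its first two derivatives are bounded by $C_K\|\varphi\|$, and the first two derivatives of $\eta^j$ are bounded by $C_K$. By (\ref{approx}),
\begin{equation}\label{box}
\int_B\big[\mu^j_xb(\delta(x),\cdot)-\eta^j(x)\big]\,dx\to0
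\end{equation}
for every box $B$, so the $\eta^j$ themselves are locally uniformly bounded.

Take limits along a free ultrafilter. By the Arzel\`a--Ascoli theorem, $\mu^j_x\varphi$ and $\eta^j$ converge locally in $C^1$, and the limits form a smooth system. Since $b$ is Lipschitz, $\mu^j_xb(a,\cdot)$ converges locally uniformly in $(a,x)$. Hence (\ref{box}) yields (\ref{support}).

Finally, (\ref{approx}) bounds the $\pi_j$ on compact sets, so they have a vague limit $\pi$ along the ultrafilter, and $\int S_K\,d\pi<\infty$. For bounded $J$, the function $\int_Jf\,d\nu$ is continuous in $\theta$, and by (A2) it is $o(p(x|\theta))$ at infinity. As $\int p(x|\theta)\,d\pi_j$ is bounded, its integrals converge to its integral under $\pi$. $\square$

\paragraph{Theorem 1:} In a regular model, let $Q$ be a smooth predictive distribution. If $\delta_{Q,L_*}$ is admissible under $L_*$, then there is a prior $\pi$ such that $Q_x=P^\pi_x$ at every $x$ where $\delta_{Q,L_*}$ is active. The same holds with any $L_\varphi$ in place of $L_*$.

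\paragraph{Proof:} Assume there is an active point, since otherwise any prior will do. Take $(\mu,\eta)$ and $\pi$ from Lemma 2, and put $P_x(A)=\int\!\int_Af\,d\nu\,d\pi$. This is continuous in $x$ because $\int S_K\,d\pi<\infty$. By Lemma 1, every active point is a limit of points at which $P_x$ is a positive multiple of $Q_x$. In particular $\pi\ne0$, and $Q_x=P^\pi_x$ at those points. Both sides are continuous in $x$ on each Borel set, so the equality holds at every active point. $\square$

\paragraph{Theorem 2:} In a regular model, let $Q$ be any predictive distribution. If $\delta_{Q,L}$ is admissible for every nearly quadratic loss $L$, then there is a single prior $\pi$ such that $Q_x=P^\pi_x$ at almost every $x$ where $Q$ is active. If $\Theta$ is compact and $Q$ is responsive, the following are equivalent:
\begin{itemize}
\item[i)] $\delta_{Q,L}$ is admissible for every nearly quadratic $L$;
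\item[ii)] $Q$ is almost everywhere the posterior predictive distribution of a proper prior.
\end{itemize}

\paragraph{Proof:} It is first shown that $Q$ has a smooth version. Apply Lemma 2 to the loss $|a-y-\varphi(y)e_1|^2$, whose point prediction is $m(x)+(Q_x\varphi)e_1$. By (\ref{support}), this is almost everywhere equal to the $C^1$ function $(\eta(x)+(\mu_x\varphi)e_1)/\mu_x1$. So $m$ has a $C^1$ version, and each $Q_x\varphi$ has a $C^1$ version $T\varphi$.

The map $T$ is linear from the Banach space of bounded functions into the Fr\'echet space $C^1(\X)$. Its graph is closed because $|T\varphi|\le\|\varphi\|$. The closed graph theorem gives $|\nabla T\varphi|\le C_K\|\varphi\|$ on compact $K$. Applying this to indicators from a countable generating algebra shows that, off a null set, $x\mapsto Q_x$ is locally Lipschitz in total variation. Extend it by continuity. The extension has $Q_x\varphi=T\varphi(x)$ everywhere. Its second moments remain locally bounded, so its mean is continuous and is the $C^1$ version of $m$. This version of $Q$ is smooth, and using it changes no risk.

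Next, a loss is chosen whose point prediction is active wherever $Q$ is. In each rational ball on which $Q$ is not constant, pick $x,x'$ with $Q_x\ne Q_{x'}$. The first coordinate of $\delta_{Q,L_\varphi}(x)$ is $\Psi_x(Q_x\varphi)$, where $\Psi_x$ is an increasing homeomorphism of $\R$ that does not depend on $\varphi$. The continuous linear map $\varphi\mapsto(Q_x\varphi,Q_{x'}\varphi)$ is onto $\R^2$. Hence the set of $\varphi$ with $\Psi_x(Q_x\varphi)\ne\Psi_{x'}(Q_{x'}\varphi)$ is open and dense. By Baire's theorem one $\varphi$ serves for all of these balls. Theorem 1 for $L_\varphi$ proves the first assertion.

On a compact $\Theta$ every prior is finite, so i) implies ii). Conversely, under ii) the rule $\delta_{Q,L}$ minimizes the Bayes risk, as in [Gopalan], and that risk is finite. By strict convexity the minimizer is unique up to Lebesgue null sets, so it is admissible. $\square$

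\medskip
Analytic losses of the error $a-y$ produce no corners, so a different mechanism is needed for them. It rests on a multivalued form of Hadamard's theorem on entire functions without zeros. Call a function $a(s)$ on $\R$ \textit{algebraic of degree at most $D$} if $F(s,a(s))\equiv0$ for a nonzero polynomial $F$ of total degree at most $D$. This property is preserved by pointwise limits: normalize the coefficient vectors and pass to a convergent subsequence.

\paragraph{Lemma 3:} Let $a$ be real analytic on $\R$, and let $z=e^{ca}$ with $c\ne0$ real. Suppose that
\[
\sum_{j=0}^nB_jz^j=0\qquad\text{and}\qquad a=\sum_{j=0}^nA_jz^j,
\]
where the $A_j$ are meromorphic on $\mathbb{C}$ and the $B_j$ are entire of order at most $\rho$, not all zero. Then $a$ is algebraic of degree at most $n(\rho+1)$.

\paragraph{Proof:} One may assume $c=1$ and $B_n\not\equiv0$. Outside a discrete set $E\subset\mathbb{C}$, the function $z$ continues analytically along every path, with $d\le n$ branches $z_i$. Include the poles of the $A_j$ in $E$. The continuations $a_i=\sum_jA_jz_i^j$ satisfy $e^{a_i}=z_i$.

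Near $s_0\in E$, both $a_i$ and $z_i$ are meromorphic in a root of $s-s_0$. A pole of $a_i$ would give $z_i$ an essential singularity, so $a_i$ is bounded there. Thus the elementary symmetric functions of the $a_i$ are entire.

By the minimum modulus theorem [Titchmarsh, Chapter VIII], there are arbitrarily large $r$ with $|B_n|\ge\exp(-r^{\rho+1})$ on $|s|=r$. On such a circle $|z_i|\le1+\max_j|B_j/B_n|\le e^H$, where $H=3r^{\rho+1}$. The function $\max_i\operatorname{Re}a_i$ is subharmonic, so it is at most $H$ on the whole disc.

The functions $w_i=a_i/(2H-a_i)$ therefore have modulus at most $1$. Their elementary symmetric functions are holomorphic on the disc, bounded by $2^d$, and $O(1/H)$ at its center. By the Schwarz lemma, for large $r$ they are smaller than $2^{-d-1}$ on $|s|\le\kappa r$, where $\kappa>0$ depends only on $d$. There $|w_i|\le1/2$, and so $|a_i|\le2H$. By Cauchy's estimates, the $l$th elementary symmetric function of the $a_i$ is a polynomial of degree at most $l(\rho+1)$. Take $F(s,A)=\prod_i(A-a_i(s))$. $\square$

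\paragraph{Theorem 3:} Let $N=1$, and suppose $G_t(x)=\int e^{ty}Q_x(dy)$ is finite for all $t>0$. Assume one of the following:
\begin{itemize}
\item[a)] the model is entire of order $\rho$;
\item[b)] $X\sim N(\theta,1)$ and $Y\sim N(\theta,\tau^2)$ are independent, $\Theta=\R$, and $m(x)$ and each $\log G_t(x)$ are $O(1+|x|)$.
\end{itemize}
With $u=a-y$, suppose $\delta_{Q,L}$ is admissible for the linex losses $e^{-tu}+tu-1$, $t>0$ [Zellner], and for the losses
\begin{equation}\label{family}
\frac{u^2}2+\sum_{t\in T}\frac{\gamma_t}{t}e^{-tu},\qquad\gamma_t\ge0,\quad T\text{ a finite set of positive rationals}.
\end{equation}
Then, up to a null set of $x$, either $Q$ is the posterior predictive distribution of a single prior, or $Q_x$ is the law of $P(x)+W$ for a polynomial $P$ and a random variable $W$ whose law does not depend on $x$. The degree of $P$ is at most $\rho$ in case a) and at most $1$ in case b).

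\paragraph{Proof:} Write $m^\pi$ and $G^\pi_t$ for the mean and exponential moments of $P^\pi$, and set $\rho=2$ in case b). Call a prior \textit{good} if these functions are quotients of entire functions of order at most $\rho$, with denominators positive on $\R^M$.

\textit{Step 1: each of the rules $\delta=\delta_{Q,L}$ is Bayes for a good prior.} In case a) every prior is good. Consider bounded $h$ that vanish where $|x|+|\delta(x)|$ is large. The functions $E_\theta[h(X)L'(\delta(X)-Y)]$ form a linear subspace of $C(\Theta)$. Replacing $\delta$ by $\delta+\gamma h$ changes the risk by $\gamma$ times this function plus $O(\gamma^2)$, uniformly in $\theta$. So the subspace contains no strictly negative function. By the Hahn--Banach and Riesz theorems, some probability measure $\pi$ annihilates it. This says that $P^\pi_xL'(\delta(x)-\cdot)=0$ almost everywhere, as required.

In case b) the Wald--Le Cam theorem is used [Lehmann and Casella, Theorem 5.7.15]. For positive densities and a loss that is continuous, strictly convex and tends to infinity in the action, it states that an admissible rule is an almost everywhere limit of Bayes rules for finitely supported priors $\pi_j$. It applies to the loss $E_\theta L(a-Y)$.

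For a prior $\pi$ put $\Lambda(x)=\int e^{\theta x-\theta^2/2}d\pi$, normalized by $\Lambda(0)=1$. Then $m^\pi=\Lambda'/\Lambda$ is nondecreasing, and
\[
e^{tm^\pi(x)}\le G^\pi_t(x)=e^{t^2\tau^2/2}\Lambda(x+t)/\Lambda(x)\le Ce^{tm^\pi(x+t)}.
\]
The first-order condition therefore shows that the Bayes rule $\delta^\pi$ satisfies
\begin{equation}\label{sandwich}
m^\pi(x)\le\delta^\pi(x)\le m^\pi(x+\bar t)+C,
\end{equation}
where $\bar t$ is the largest exponent in $L$ (zero for squared error) and $C$ does not depend on $\pi$. Hence the $m^{\pi_j}$, and so the $\Lambda_j$, are locally uniformly bounded. Along a subsequence the measures $e^{-\theta^2/2}d\pi_j$ converge weakly, together with their Laplace transforms and the derivatives of these. The limit gives a prior $\pi$ with $\delta^\pi=\delta$ almost everywhere. The growth assumption makes $\delta=O(1+|x|)$. By (\ref{sandwich}) the same holds for $m^\pi$, so $\Lambda$ has order at most $2$ and $\pi$ is good.

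\textit{Step 2: reduction to finitely many moments.} Squared error gives the rule $m$, and linex loss gives $t^{-1}\log G_t$. By Step 1, $m$ and each $G_t$ have versions that are quotients of the kind above. These versions are used from now on.

Say that $\pi$ \textit{matches} $T$ if $m^\pi=m$ and $G^\pi_t=G_t$ for $t\in T$. Suppose each finite $T$ is matched by a good prior. Then one prior matches them all: by weak compactness in case a), and because $m^\pi$ determines $\pi$ up to scale in case b). Exponential moments at all positive rationals determine a distribution, so $Q=P^\pi$ almost everywhere. It remains to treat the case in which some $T$, and hence every larger $T$, is matched by no good prior.

\textit{Step 3: the point predictions are algebraic.} Fix such a $T$, with common denominator $k$. For $\gamma\in[0,\infty)^T$, the point prediction $a_\gamma(x)$ under (\ref{family}) is the solution of
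\begin{equation}\label{root}
a=m(x)+\sum_{t\in T}\gamma_tG_t(x)z^{kt},\qquad z=e^{-a/k}.
\end{equation}
It is real analytic in $x$ and continuous in $\gamma$. Suppose all $\gamma_t>0$. By Step 1, $a_\gamma$ also solves (\ref{root}) with the moments of a good prior $\pi$. Subtraction gives
\[
(m-m^\pi)+\sum_{t\in T}\gamma_t(G_t-G^\pi_t)z^{kt}=0 .
\]
Since $\pi$ does not match $T$, some coefficient is nonzero on a dense set of points. On any line through such a point, clear denominators and apply Lemma 3. It follows that $a_\gamma$ is algebraic on that line, with a degree bound depending only on $T$ and $\rho$. By taking limits, the same is true on every line and for every $\gamma\in[0,\infty)^T$.

\textit{Step 4: the shape of $Q_x$ is fixed.} Let $t$ be a positive rational, and enlarge $T$ to contain it. For $j=1,2$, let $u_j=a_\gamma-m$, where $\gamma_t=j$ and the other coordinates of $\gamma$ are zero. Since $m=a_0$, both $u_j$ are algebraic on each line. By (\ref{root}),
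\[
u_je^{tu_j}=j\,G_te^{-tm},\qquad\text{so}\qquad 0<u_1<u_2\quad\text{and}\quad e^{t(u_2-u_1)}=2u_1/u_2 .
\]
A nonconstant algebraic function has a pole on its compact Riemann surface, so its exponential is not algebraic. Thus $u_2-u_1$ and $u_1/u_2$ are constant, and hence so is $u_1$. It follows that $G_te^{-tm}$ does not depend on $x$. This holds for every positive rational $t$, so $Q_x$ is the law of $m(x)+W$.

Finally, $e^m$ is a constant multiple of $G_1$. On the complexification of each line, $m$ therefore has no poles and $e^m$ is entire of order at most $\rho$. By Hadamard's theorem $m$ is a polynomial of degree at most $\rho$ on each line, and hence on $\R^M$. In case b) its linear growth makes it affine. $\square$

\section{Discussion}
The restriction to active points in Theorems 1 and 2 cannot be dropped. Let $X\sim N(\theta,1)$ and $Y\sim N(\theta,\tau^2)$ be independent with $\Theta=[0,1]$, and let $Q_x=\int_0^1N(\theta,\tau^2)\,d\theta$ for all $x$. For any loss considered above, the point prediction is a constant $a$ with $\int_0^1E_\theta\,\partial_aL(a,Y)\,d\theta=0$. The integrand is continuous, so it vanishes at some $\theta_L$. The constant is then the unique Bayes rule for the point mass at $\theta_L$, and is admissible. Yet $Q$ is not a posterior predictive distribution: a constant posterior mean forces a point mass prior, whereas $Q_x$ has variance larger than $\tau^2$. Here the prior does change with the loss.

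The exceptional family in Theorem 3 also occurs, even among responsive distributions. In case b), let $Q_x$ be the law of $\lambda x+W$, where $0<\lambda<1$ and $W$ is any variable with finite exponential moments. Each loss in that theorem gives a rule $\lambda x+c$. This is the unique Bayes rule for a normal prior with variance $\lambda/(1-\lambda)$ and a mean chosen to produce $c$. So all these predictions are admissible, whatever the shape of $W$. Theorem 2 shows that nearly quadratic losses do detect a wrong shape.

Some cases remain open. The proofs need continuous observed data, and (A2) excludes unbounded parameters that have no bearing on $Y$. On a noncompact parameter space the prior obtained may be improper, and it is not claimed that every improper prior gives admissible predictions. Within its scope, the argument strengthens the decision theoretic case for the posterior predictive distribution from sufficiency to necessity: a forecaster who responds to the data in any other way gives some user with a convex loss an inadmissible prediction.

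\section*{References}
\begin{small}
\noindent Berger, J. O. and Srinivasan, C. (1978). Generalized Bayes estimators in multivariate problems. \textit{Ann. Statist.} 6.

\noindent Blanke, D. and Bosq, D. (2012). Bayesian prediction for stochastic processes. Theory and applications. arXiv:1211.2300.

\noindent Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Ann. Math. Statist.} 42.

\noindent Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. \textit{Ann. Statist.} 36.

\noindent Duanmu, H., Roy, D. M. and Schrittesser, D. Admissibility is Bayes optimality with infinitesimals. arXiv:2112.14257.

\noindent Eaton, M. L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \textit{Ann. Statist.} 20.

\noindent Freedman, D. A. and Purves, R. A. (1969). Bayes' method for bookies. \textit{Ann. Math. Statist.} 40.

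\noindent Gneiting, T. (2011). Making and evaluating point forecasts. \textit{J. Amer. Statist. Assoc.} 106.

\noindent Gopalan, G. (2015). Admissibility of a posterior predictive decision rule. arXiv:1507.06350.

\noindent Heath, D. and Sudderth, W. (1978). On finitely additive priors, coherence, and extended admissibility. \textit{Ann. Statist.} 6.

\noindent Lehmann, E. L. and Casella, G. (1998). \textit{Theory of Point Estimation}, 2nd ed. Springer.

\noindent Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \textit{Statist. Sci.} 29.

\noindent Sacks, J. (1963). Generalized Bayes solutions in estimation problems. \textit{Ann. Math. Statist.} 34.

\noindent Titchmarsh, E. C. (1939). \textit{The Theory of Functions}, 2nd ed. Oxford University Press.

\noindent Wald, A. (1950). \textit{Statistical Decision Functions}. Wiley.

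\noindent Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. \textit{J. Amer. Statist. Assoc.} 81.
\end{small}

\end{document}
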